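\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\title{Near-Optimality of Causal Integrated Variance\\ for Intervention Design in Linear Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering a causal system to a prescribed state with few experiments is a basic task in genomics and engineering. For linear Gaussian models with a known graph, Zhang et al.\ proposed the causal integrated variance (CIV) acquisition function and proved a local, asymptotic consistency theorem for it. Here, we prove that unmodified CIV comes within a factor $1+\varepsilon$ of every adaptive strategy, including strategies that know the edge weights. When the weights are drawn from the prior, this holds after $\widetilde O(\kappa(d+\tau)/\varepsilon^2)$ rounds, where $d$ is the maximum in-degree, $\kappa$ is a signal-to-noise ratio and $\tau$ measures the influence of the prior. The number of variables enters through a logarithm, and the depth of the graph does not enter. For arbitrary fixed weights, we prove the same bound with one additional factor, and we show that its rate cannot be improved in general. We also prove that the resulting estimate of the optimal intervention is asymptotically normal and locally minimax with the exact constant. In contrast, the interventions that CIV performs generically do not converge to the optimal one, except in a class of bipartite models that we identify.
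\end{abstract}

\section{Introduction}

Many experiments are run in order to change a system. A biologist looks for a genetic perturbation that turns one cell type into another, and an engineer looks for a forcing that brings a flow to a given state. Trials are costly and the candidates form a high-dimensional set, so each trial is chosen in light of the earlier ones. One would like to know how much is lost by choosing them with a simple rule.

Zhang, Cammarata, Squires, Sapsis and Uhler \cite{zhang2023} studied this problem for linear Gaussian causal models with a known graph. Their method keeps a posterior on the edge weights and minimizes a one-step look-ahead criterion $h$, the \emph{causal integrated variance} (CIV). Their consistency theorem \cite[Theorem~2]{zhang2023} states that $h=\Theta(1/t)$ after $t$ rounds, and that at the optimal intervention $a^*$ the gradient of $h$ is $O(1/t^2)$ and its Hessian is $\succeq-O(1/t^2)I$. The constants are unspecified. The theorem does not determine the limit of the algorithm or compare it with any other strategy.

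General results on sequential design do not close this gap. Myopic designs are known to be asymptotically optimal for determinant criteria \cite{kujala,freise}. Recent finite-sample bounds for myopic variance reduction assume that the experimenter sets the covariates directly \cite{mussmann}. In a causal model, the covariates are produced by unknown upstream mechanisms. Task-optimal exploration of linear dynamical systems addresses a similar difficulty, with a dedicated algorithm that is optimal up to constant factors and lower-order terms polynomial in the problem parameters \cite{wagenmaker}. Supplementary Information~\ref{sec:related} discusses these works further.

We replace the consistency theorem by a global, finite-sample optimality theorem. For the value $\Phi^*$ of an explicit convex program, and $n$ samples per round, we show that
\[
h=\frac{2\Phi^*}{nt}\left(1\pm\widetilde O\Big(\sqrt{\kappa(d+\tau)/t}\Big)\right)
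\]
under CIV, and that no strategy improves on the leading term. For weights drawn from the prior, $\widetilde O$ hides only logarithms of $\kappa$, $t$, the confidence level and the number of variables. The main new tool is a bound showing that errors in the edge weights do not accumulate along causal paths. We then determine the limits of the estimator and of the selected interventions.

\section{Problem Setup}

We use the model of \cite{zhang2023} with known noise variances, which is the setting of their Theorem~2. A known directed acyclic graph (DAG) has nodes $1,\dots,p$ in topological order and maximum in-degree $d\ge1$. The unknown matrix $B$ has $B_{ik}=0$ unless $k\in\pa(i)$, and $B_i$ denotes the vector $(B_{ik})_{k\in\pa(i)}$. A shift intervention $a\in\R^p$ produces samples
\[
x=A(a+\epsilon),\qquad A=(I-B)^{-1},\qquad \epsilon\sim\cN(0,\Sigma),\quad\Sigma=\diag(\sigma_1^2,\dots,\sigma_p^2)\succ0 .
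\]
We write $A_i$ for the rows of $A$ indexed by $\pa(i)$. The intervention that attains a target mean $\mu^*$ is $a^*=(I-B)\mu^*$. We assume that $\mu^*_{\pa(i)}\ne0$ for some $i$, since otherwise $a^*=\mu^*$ is known. Nodes without parents contribute zero to all sums over mechanisms below.

A \emph{policy} chooses $a^{(t+1)}$ in a compact set $\cA\subset\R^p$, as a measurable function of the data $\cD_t$ from the first $t$ rounds and of independent randomness. It then observes $n$ samples. In \cite{zhang2023}, $\cA$ is the unit sphere.

Under the prior, the vectors $B_i\sim\cN(m_i,\sigma_i^2M_i)$ are independent, with $M_i\succ0$. Given $\cD_t$ they remain independent, with laws $\cN(m_{i,t},\sigma_i^2M_{i,t})$, where
\begin{equation}\label{eq:post}
M_{i,t}^{-1}=M_i^{-1}+\sum x_{\pa(i)}x_{\pa(i)}^\top,\qquad m_{i,t}=M_{i,t}\Big(M_i^{-1}m_i+\sum(x_i-a_i)x_{\pa(i)}\Big)
\end{equation}
and the sums run over all $nt$ samples. Adaptivity does not change these formulas, because the policy contributes no factor involving $B$ to the likelihood. Let $\hat B_t$ be the posterior mean, and let $\hat A_{i,t}$ consist of the rows $\pa(i)$ of $(I-\hat B_t)^{-1}$. The estimate of $a^*$ is $b_t=(I-\hat B_t)\mu^*$.

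\section{Analysis of the Acquisition Function}

The CIV acquisition function of \cite{zhang2023} is
\begin{equation}\label{eq:h}
h(a,\cD_t)=\sum_i\big(v_{i,t}(a)^2+2w_{i,t}v_{i,t}(a)\big),\qquad
v_{i,t}(a)=\sigma_i^2\mu_{\pa(i)}^{*\top}\big(M_{i,t}^{-1}+n\hat A_{i,t}aa^\top\hat A_{i,t}^\top\big)^{-1}\mu^*_{\pa(i)} .
\end{equation}
Its weights are $w_{i,t}=w_i(\hat B_t)$, where
\begin{equation}\label{eq:w}
w_i(B)=\sigma_i^2/n+[(I-B)\mu^*]_i^2+1/p .
\end{equation}
We write $w_i$ for the value at the true $B$. The number $v_{i,t}=v_{i,t}(0)$ is the posterior variance of $a_i^*$. Thus $H_t=h(0,\cD_t)$ is the uncertainty that remains after $t$ rounds, and to leading order $H_t/2$ is the posterior weighted squared error of $b_t$.

Since $h$ need not be convex, we allow inexact minimization. Let
\[
\hat G_t=\sum_iw_{i,t}\sigma_i^2\,\hat A_{i,t}^\top M_{i,t}\mu^*_{\pa(i)}\mu_{\pa(i)}^{*\top}M_{i,t}\hat A_{i,t}.
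\]
\begin{definition}
A policy is a \emph{CIV rule} if in every round $h(a^{(t+1)},\cD_t)\le h(\tilde a,\cD_t)$ for some maximizer $\tilde a$ of $a^\top\hat G_ta$ over $\cA$.
\end{definition}
Exact minimization of $h$, as prescribed in \cite{zhang2023}, is a CIV rule. On the sphere, so is choosing a top eigenvector of $\hat G_t$, or running any descent method from it.

\subsection{The Optimal Design as a Benchmark}

The empirical design $Q_t=\frac1t\sum_{s\le t}a^{(s)}a^{(s)\top}$ lies in $\cQ=\mathrm{conv}\{aa^\top:a\in\cA\}$. Define
\[
\phi_i(Q)=\sigma_i^2\mu_{\pa(i)}^{*\top}\big(A_i(\Sigma+Q)A_i^\top\big)^{-1}\mu^*_{\pa(i)},\qquad
\Phi(Q)=\sum_iw_i\phi_i(Q),\qquad \Phi^*=\min_{Q\in\cQ}\Phi(Q)>0 .
\]
This is a weighted A-optimal design problem that depends on the unknown $B$. We write $G(Q)=-\nabla\Phi(Q)$.

Let $\Gamma_i=A_i\Sigma A_i^\top$ be the observational covariance of the parents of $i$. With $\|\cdot\|$ denoting Euclidean and operator norms, our bounds involve
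\begin{align*}
\kappa&=\max\Big\{1,\ \max_{a\in\cA}a^\top\Sigma^{-1}a,\ \max_i\mu_{\pa(i)}^{*\top}\Gamma_i^{-1}\mu^*_{\pa(i)}\Big\},\\
\tau&=\max_i\Big\{\big\|\Gamma_i^{-1/2}M_i^{-1}\Gamma_i^{-1/2}\big\|+\sigma_i^{-2}(B_i-m_i)^\top M_i^{-1}(B_i-m_i)\Big\},\\
\Lambda&=\Big\|\sum_i\Sigma^{1/2}A_i^\top\Gamma_i^{-1}A_i\Sigma^{1/2}\Big\| .
\end{align*}
Here $\kappa$ is a signal-to-noise ratio, whose third term is redundant when $a^*\in\cA$. The first term of $\tau$ is the worth of the prior in observational samples. The second is the misfit of the prior, and has a $\chi^2_{|\pa(i)|}$ law when the prior is correct. Finally, $\Lambda$ is the norm of a sum of at most $p$ orthogonal projections, so $1\le\Lambda\le p$.

\subsection{Theoretical Results}

We prove three theorems, stated formally in \emph{Methods}. First, no policy brings $H_t$ appreciably below $2\Phi^*/(nt)$, and every CIV rule reaches this value after an explicit number of rounds (Theorem~\ref{thm:main}). Second, $b_t$ is asymptotically efficient among all adaptive procedures, and the rescaled acquisition function converges to an explicit quadratic form (Theorem~\ref{thm:asym}). Third, the interventions $a^{(t)}$ generically do not converge to $a^*$, apart from one class of models (Theorem~\ref{thm:limit}).

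The proofs view CIV as a noisy conditional gradient method for $\Phi$. The difficulty is that its gradient involves $(I-\hat B_t)^{-1}$, whose entries are sums over all causal paths. Bounding these sums term by term loses a factor that can be exponential in the depth. We instead reveal the mechanisms in reverse topological order. The error is then a martingale whose variance is controlled by its own norm, and a stopping argument removes the dependence on the size of the graph.

\section{Applications}

\subsection{Large Sparse Networks}

Let $\cA$ be the unit sphere, $\Sigma=I$ and $\|\mu^*\|_\infty\le1$. Suppose that in- and out-degrees are bounded by a constant, and draw $B$ from the prior with $m_i=0$ and $M_i=I$. With probability $1-\delta$, all squared edge weights are $O(\log(p/\delta))$. Since $\|\Gamma_i^{-1}\|\le\|I-B\|^2$, both $\kappa$ and $\tau$ are then $O(\log(p/\delta))$. By Theorem~\ref{thm:main}, CIV is within a factor $1+\varepsilon$ of any policy after
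\[
O\big(\varepsilon^{-2}\log^2(p/(\varepsilon\delta))\big)
\]
rounds, with probability $1-O(\delta)$. This holds for any depth, even with one sample per round.

\subsection{Matching the Target Mean}

The error in the attained mean is $\|Ab_t-\mu^*\|^2=(b_t-a^*)^\top A^\top A(b_t-a^*)$. CIV was built on a surrogate for this loss, because the posterior of $A$ has no closed form. Theorem~\ref{thm:asym} shows how to optimize the loss itself: replace \eqref{eq:w} by $w_i(B)=(A^\top A)_{ii}$. The resulting rule is locally asymptotically minimax for mean matching.

\subsection{Comparison with the Greedy and Random Baselines}

The greedy baseline performs the current estimate of $a^*$, and the random baseline samples uniformly from the sphere. For $\|a^*\|=1$, their designs converge to $a^*a^{*\top}$ and $I/p$. By Lemmas~\ref{lem:conc} and~\ref{lem:step}, $ntH_t/2$ converges to $\Phi$ at these designs.

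Consider $p/2$ disjoint edges whose parents have noise variance $\sigma^2$ and whose children have noise variance $1$. Let $a^*$ be nonzero exactly on the parents. Up to a common factor, $\Phi(Q)=\sum_ja_j^{*2}/(\sigma^2+Q_{jj})$. As $\sigma\to0$, the two baselines have values $p/2$ and $p$. The design $Q=\diag(|a_j^*|)/\|a^*\|_1$ has value at most $\|a^*\|_1^2$, which is close to $1$ when $a^*$ is close to a coordinate vector. Thus the baselines can need nearly $p/2$ and $p$ times as many rounds as CIV.

\section{Discussion}

We showed that the one-step look-ahead and the plug-in approximation in CIV cost only a vanishing fraction of the experimental budget. For weights drawn from the prior, this fraction is governed by the in-degree, the signal-to-noise ratio and the influence of the prior, up to logarithms. We also showed that consistency is a property of the estimate $b_t$. The most informative experiments are in general different from the intervention being sought.

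Several questions remain. We assumed a known graph and known noise variances. For fixed weights, our bound contains the factor $\Lambda$, and we have not determined the best dependence on it. Our lower bound on the rate concerns fixed weights, $\kappa\le d$, and a feasible set other than the sphere, so faster rates may hold in other regimes.

\section*{Methods}

\subsection*{Finite-Sample Optimality of CIV}

For $\delta\in(0,1)$, let $D_t=d\log(2\kappa)+\log(2pt/\delta)+\tau$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $\varepsilon_t=C\sqrt{\kappa D_t/t}$.
\begin{enumerate}
\item[(a)] Fix $B$ and any policy, which may be tailored to $B$. With probability at least $1-\delta$,
\[
H_t\ge(1-\varepsilon_t)\frac{2\Phi^*}{nt}\qquad\text{for all }t\ge1 .
\]
\item[(b)] Draw $B$ from the prior and run a CIV rule. With probability at least $1-\delta$ over $B$ and the data, for all $t$ with $\varepsilon_t\le1$,
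\[
\Phi(Q_t)\le(1+\varepsilon_t)\Phi^*\qquad\text{and}\qquad
\sup_{a\in\cA\cup\{0\}}\Big|\frac{nt\,h(a,\cD_t)}{2\Phi^*}-1\Big|\le\varepsilon_t .
\]
\item[(c)] Fix any $B$ and run a CIV rule. With probability at least $1-\delta$, the conclusion of (b) holds with $\varepsilon_t$ replaced throughout by $\sqrt\Lambda\,\varepsilon_t$.
\end{enumerate}
\end{theorem}

In (b), the quantities $\Phi^*$, $\kappa$ and $\tau$ are evaluated at the realized $B$, so the guarantee is specific to the instance. The next result shows that the rate in (c) is optimal up to logarithmic factors when $\kappa\le d$ and $\Lambda,\tau$ are bounded.

\begin{proposition}\label{prop:lower}
Let $d\ge500$, $2\le\kappa\le d$ and $T\ge\kappa d$, and take $n=1$. There are a DAG with maximum in-degree $d$, a feasible set and a target with the following property. For every policy there is a $B$ with signal-to-noise ratio $\kappa$ and $\Lambda,\tau\le2$ such that, with probability at least $0.9$,
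\[
\Phi(Q_T)\ge\Big(1+\tfrac1{400}\sqrt{\kappa d/T}\Big)\Phi^* .
\]
\end{proposition}

Both results are proved in Supplementary Information~\ref{sec:finite}.

\subsection*{Consistency and Efficiency of CIV}

For the next theorem, the functions $w_i(\cdot)$ in $h$, $\hat G_t$ and $\Phi$ may be any positive continuous functions of $B$, such as \eqref{eq:w}. Let
\[
q_t(a)=\tfrac12nt^2\big(H_t-h(a,\cD_t)\big).
\]

\begin{theorem}\label{thm:asym}
Fix $B$. The values $\phi_i^*=\phi_i(Q^*)$ and $G^*=G(Q^*)$ are the same for all minimizers $Q^*$ of $\Phi$. Every CIV rule has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $b_t\to a^*$ and $nt\,v_{i,t}\to\phi_i^*$. Moreover, $q_t(a)\to a^\top G^*a$ together with all derivatives, uniformly on bounded sets, and every limit point of $a^{(t)}$ maximizes $a^\top G^*a$ over $\cA$.
\item[(b)] Under any sequence of true weights $B^{(T)}\to B$, the error $\sqrt{nT}\,(b_T-a^*(B^{(T)}))$ converges to $\cN(0,\diag(\phi_i^*))$ in distribution and in second moments.
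\item[(c)] Let $W(\cdot)\succ0$ be a continuous matrix function with diagonal entries $w_i(\cdot)$. Every policy and estimator $\hat a_T$ satisfy
\[
\lim_{r\to0}\liminf_{T\to\infty}\sup_{\|B'-B\|\le r}nT\,\E_{B'}\big\|W(B')^{1/2}(\hat a_T-a^*(B'))\big\|^2\ge\Phi^* .
\]
The CIV rule with $\hat a_T=b_T$ attains equality, also with $\limsup$ in place of $\liminf$.
\end{enumerate}
\end{theorem}

Part (a) gives $t^2\nabla h(a,\cD_t)\to-4G^*a/n$ and $t^2\nabla^2h(a,\cD_t)\to-4G^*/n$. So the gradient and Hessian bounds of \cite[Theorem~2]{zhang2023} hold at every $a$, and they do not single out $a^*$.

\subsection*{Limit of the Selected Interventions}

It was suggested in \cite{zhang2023} that a local optimizer started near $a^*$ selects interventions converging to $a^*$. Since $h$ is even, such convergence is meaningful up to sign. Let $\cI$ be the set of nodes that have children. Call the model \emph{exceptional} if all nodes of $\cI$ have the same children and the same noise variance.

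\begin{theorem}\label{thm:limit}
Let $\cA$ be the unit sphere, let $\|a^*\|=1$, and use the weights \eqref{eq:w}. Consider a CIV rule, or any policy that always selects a stationary point of $h(\cdot,\cD_t)$ on the sphere. Let $\mathcal E$ be the event that $a^{(t)}\to a^*$ up to sign.
\begin{enumerate}
\item[(a)] If $a^*$ is not supported on $\cI$, then $\mathcal E$ has probability zero.
\item[(b)] If the model is not exceptional, then $\mathcal E$ has probability zero for Lebesgue-almost every pair of edge weights $B$ and unit vector $a^*$ supported on $\cI$.
\item[(c)] If the model is exceptional and $a^*$ is supported on $\cI$, then $\mathcal E$ has probability one under every CIV rule.
\end{enumerate}
\end{theorem}

The theorem concerns exact convergence, so it is compatible with the approximate agreement seen in the simulations of \cite{zhang2023}. Theorems~\ref{thm:asym} and~\ref{thm:limit} are proved in Supplementary Information~\ref{sec:consistency}.

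\appendix
\section*{Supplementary Information}

\section{Concentration of the Posterior}\label{sec:conc}

Below, $C$ denotes absolute constants that may change from line to line. We rescale each mechanism by the covariance of its parents:
\begin{gather*}
L_i=\Gamma_i^{-1/2}A_i,\quad \hat L_{i,t}=\Gamma_i^{-1/2}\hat A_{i,t},\quad
\theta_i=\Gamma_i^{-1/2}\mu^*_{\pa(i)}=L_ia^*,\quad S_{i,t}=\Gamma_i^{-1/2}M_{i,t}^{-1}\Gamma_i^{-1/2},\\
J_i(Q)=I+L_iQL_i^\top,\qquad y_i(Q)=J_i(Q)^{-1}\theta_i,\qquad \hat y_{i,t}=nt\,S_{i,t}^{-1}\theta_i .
\end{gather*}
The matrix $L_i\Sigma^{1/2}$ has orthonormal rows. Hence $\|L_ia\|^2\le\kappa$ on $\cA$, and $I\preceq J_i(Q)\preceq2\kappa I$ on $\cQ$. Also $\|\theta_i\|^2\le\kappa$, and
\[
\phi_i(Q)=\sigma_i^2\theta_i^\top y_i(Q),\qquad v_{i,t}=\sigma_i^2\theta_i^\top S_{i,t}^{-1}\theta_i,\qquad G(Q)=\sum_iw_i\sigma_i^2L_i^\top y_i(Q)y_i(Q)^\top L_i .
\]
For the $k$-th sample, put $z_{i,k}=\Gamma_i^{-1/2}x^{(k)}_{\pa(i)}$ and $\xi_{i,k}=\epsilon_i^{(k)}/\sigma_i$. Let $\omega_{i,t}=\Gamma_i^{1/2}(m_{i,t}-B_i)/\sigma_i$. By \eqref{eq:post},
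\begin{equation}\label{eq:err}
\omega_{i,t}=S_{i,t}^{-1}\Big(S_{i,0}\omega_{i,0}+\sum_{k\le nt}z_{i,k}\xi_{i,k}\Big),\qquad b_{i,t}-a_i^*=-\sigma_i\theta_i^\top\omega_{i,t}.
\end{equation}
Both $\|S_{i,0}\|$ and $\omega_{i,0}^\top S_{i,0}\omega_{i,0}$ are at most $\tau$.

We use three standard facts, with $\ell\ge1$.
\begin{enumerate}
\item[(F1)] \cite[Theorem~1]{abbasi}. Let $z_k$ be predictable vectors, and let $\xi_k$ be adapted and conditionally $\cN(0,1)$. Put $V=NI+\sum_{k\le N}z_kz_k^\top$. With probability at least $1-e^{-\ell}$, $\|V^{-1/2}\sum_{k\le N}z_k\xi_k\|^2\le\log\det(V/N)+2\ell$.
\item[(F2)] \cite[Theorem~4.6.1]{vershynin}. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors of dimension at most $d$, and put $s=\sqrt{(d+\ell)/N}$. With probability at least $1-e^{-\ell}$, $\|N^{-1}\sum g_kg_k^\top-I\|\le C\max\{s,s^2\}$.
\item[(F3)] \cite[Chapter~4]{vershynin}. In dimension at most $d$, there is a set of at most $5^d\le e^{2d}$ unit vectors $u$ such that $\|X\|\le2\max_u\|Xu\|$ for every matrix $X$.
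\end{enumerate}
Set $\ell_t=\log(10pt^2/\delta)\le CD_t$, so that $\sum_tpe^{-\ell_t}<\delta/6$. Set $\eta_t=C_0\sqrt{D_t/(nt)}$, where $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:conc}
Fix $B$ and any policy. With probability at least $1-\delta/2$, for all $i$ and all $t$ with $\eta_t\le1/2$,
\[
(1-\eta_t)J_i(Q_t)\preceq\frac{S_{i,t}}{nt}\preceq(1+\eta_t)J_i(Q_t)\qquad\text{and}\qquad\|\omega_{i,t}\|\le\eta_t .
\]
\end{lemma}

\begin{proof}
Fix $i$ and $t$, drop the index $i$, and put $N=nt\ge D_t$ and $J=J(Q_t)$. Write $z_k=\bar z_k+g_k$, where $\bar z_k=La$ for the intervention $a$ used in sample $k$. The vector $g_k=L\epsilon^{(k)}$ is standard Gaussian and independent of the past. With $X=\sum_{k\le N}\bar z_kg_k^\top$,
\[
S_t-NJ=S_0+X+X^\top+\Big(\sum_{k\le N}g_kg_k^\top-NI\Big).
\]
For each $u$ in (F3), apply (F1) to $Xu$ with $V=NJ$ and $\ell=\ell_t+2d$. Since $\log\det J\le d\log(2\kappa)$, we get $\|(NJ)^{-1/2}X\|^2\le CD_t$ with probability at least $1-e^{-\ell_t}$. Apply (F2) with $\ell=\ell_t$ to the last term. As $J\succeq I$, it follows that
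\[
\big\|(NJ)^{-1/2}(S_t-NJ)(NJ)^{-1/2}\big\|\le\tau/N+C\sqrt{D_t/N}\le\eta_t .
\]
This is the first claim. It implies $\frac N2I\preceq S_t\preceq3\kappa NI$.

Next, $\xi_k$ is standard Gaussian given the earlier samples, the current intervention, and the noise of the nodes preceding $i$. These determine $z_k$, so (F1) applies to $\sum z_k\xi_k$, with $V\preceq3S_t$ and $V/N\preceq4\kappa I$. Outside a further event of probability $e^{-\ell_t}$,
\[
\Big\|S_t^{-1/2}\sum_{k\le N}z_k\xi_k\Big\|^2\le3\big(d\log(4\kappa)+2\ell_t\big).
\]
Also $\|S_t^{-1/2}S_0\omega_0\|^2\le\tau$, because $S_t\succeq S_0$. Now \eqref{eq:err} gives $\|\omega_t\|^2\le CD_t/N$. A union bound over the three events for each $(i,t)$ finishes the proof.
\end{proof}

\section{Details for the Plug-in Estimator}\label{sec:plugin}

We first record a dimension-free tail bound, proved by the usual exponential supermartingale method.

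\begin{lemma}\label{lem:mart}
Let $g_1,\dots,g_m$ be adapted random vectors. Suppose that, given the past, $g_k$ is centered Gaussian with a covariance of rank at most $d$ and norm at most $s_k$. Suppose that the $s_k$ are predictable and $\sum_ks_k\le V$ for a constant $V>0$. Then $\|\sum_kg_k\|^2\le4V(d+\ell)$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
For a scalar $g\sim\cN(0,c)$ and $R>c$,
\[
\E\exp\frac{(x+g)^2}{2R}=\Big(\frac R{R-c}\Big)^{1/2}\exp\frac{x^2}{2(R-c)} .
\]
Put $X_k=\sum_{j\le k}g_j$ and $R_k=V+\sum_{j\le k}s_j$. Apply the identity with $R=R_k$ in an eigenbasis of the conditional covariance of $g_k$. At most $d$ eigenvalues are nonzero, and each is at most $R_k-R_{k-1}$. Hence $R_k^{-d/2}\exp(\|X_k\|^2/(2R_k))$ is a supermartingale. Since $R_m\le2V$, we obtain $\E\exp(\|X_m\|^2/(4V))\le2^{d/2}$. Markov's inequality concludes.
\end{proof}

The next lemma is the reason why depth does not enter Theorem~\ref{thm:main}(b).

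\begin{lemma}\label{lem:prop}
Fix weights $\hat B$ on the DAG, with associated matrices $\hat A$, $\hat A_i$ and $\hat\Gamma_i=\hat A_i\Sigma\hat A_i^\top$. Let $B=\hat B+\Delta$, where the rows $\Delta_i\sim\cN(0,\sigma_i^2K_i)$ are independent. Fix a node $j$, and suppose that $K_i\preceq s\hat\Gamma_i^{-1}$ for all $i<j$. If $\eta=14\sqrt{s(d+\ell)}\le1$, then with probability at least $1-e^{-\ell}$,
\[
\big\|\hat\Gamma_j^{-1/2}(A_j-\hat A_j)\Sigma^{1/2}\big\|\le\eta .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$. Put $\hat c=\Sigma^{1/2}\hat A_j^\top\hat\Gamma_j^{-1/2}u$ and $c=\Sigma^{1/2}A_j^\top\hat\Gamma_j^{-1/2}u$. Then $\|\hat c\|=1$, and both vectors are supported on the coordinates less than $j$. The identity $A-\hat A=A\Delta\hat A$ gives
\[
c=\hat c+\sum_{i<j}c_ig_i,\qquad g_i=\sigma_i^{-1}\Sigma^{1/2}\hat A_i^\top\Delta_i .
\]
The $g_i$ are independent centered Gaussian vectors, whose covariances have rank at most $d$ and norm at most $s$. Moreover, $g_i$ is supported on the coordinates less than $i$.

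For $0\le k<j$, let $X_k=\sum_{k<i<j}c_ig_i$. By the support property, $c_l=(\hat c+X_k)_l$ for all $l\ge k$. This has two consequences. By downward induction, $X_k$ and $c_k$ are functions of $g_{k+1},\dots,g_{j-1}$. Furthermore,
\[
\sum_{l\ge k}c_l^2\le(1+\|X_k\|)^2 .
\]
Define $\tilde c_k=c_k\mathbf 1\{\|X_l\|\le1\text{ for all }k\le l<j\}$. These coefficients are predictable in the order $k=j-1,\dots,1$. The last display, applied at the smallest $k$ whose indicator equals one, gives $\sum_k\tilde c_k^2\le4$. By Lemma~\ref{lem:mart} with $V=4s$, with probability at least $1-e^{-\ell-2d}$,
\[
\Big\|\sum_k\tilde c_kg_k\Big\|\le\sqrt{16s(3d+\ell)}\le\eta/2<1 .
\]
If $\|X_k\|>1$ for some $k\ge1$, then $\sum_i\tilde c_ig_i=X_k$ for the largest such $k$, which contradicts this bound. So all indicators equal one, and $\|c-\hat c\|\le\eta/2$. A union bound over the vectors $u$ in (F3) completes the proof.
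\end{proof}

\begin{lemma}\label{lem:plug}
Let $\pi_t=\max_i\|(\hat L_{i,t}-L_i)\Sigma^{1/2}\|$, and consider any policy.
\begin{enumerate}
\item[(i)] For fixed $B$, on the event of Lemma~\ref{lem:conc}, $\pi_t\le2\sqrt\Lambda\,\eta_t$ whenever $\sqrt\Lambda\,\eta_t\le1/2$.
\item[(ii)] For $B$ drawn from the prior, with probability at least $1-\delta$, the event of Lemma~\ref{lem:conc} occurs and $\pi_t\le2\eta_t$ whenever $\eta_t\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $E=\Sigma^{-1/2}(\hat B_t-B)A\Sigma^{1/2}$ has rows $\omega_{i,t}^\top L_i\Sigma^{1/2}$. Hence
\[
\|Eu\|^2\le\eta_t^2\sum_i\|L_i\Sigma^{1/2}u\|^2\le\eta_t^2\Lambda\|u\|^2 .
\]
Since $\hat L_{i,t}\Sigma^{1/2}=L_i\Sigma^{1/2}(I-E)^{-1}$, we get $\pi_t\le\|(I-E)^{-1}-I\|\le2\|E\|$.

(ii) Put $s=8/(nt)$ and $\eta_t'=14\sqrt{s(d+\ell_t)}$. The number $\eta_t'$ is deterministic, and $\eta_t'\le\eta_t$ by the choice of $C_0$. Fix $t$ with $\eta'_t\le1/2$ and condition on $\cD_t$. Then $B$ has the law in Lemma~\ref{lem:prop}, with $\hat B=\hat B_t$ and $K_i=M_{i,t}$. Let $k$ be the first node for which $M_{k,t}\preceq s\hat\Gamma_k^{-1}$ fails, with $k=p+1$ if there is none. This index is determined by $\cD_t$. Apply Lemma~\ref{lem:prop} with $\ell=\ell_t$ to every node $j\le k$. Summed over $j$ and $t$, the failure probability is less than $\delta/6$.

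Suppose that no failure occurs, that the event of Lemma~\ref{lem:conc} holds, and that $\eta_t\le1/2$. For $j\le k$, the matrix $\hat\Gamma_j^{-1/2}A_j\Sigma^{1/2}$ is within $1/2$ of a matrix with orthonormal rows, so $\hat\Gamma_j\preceq4\Gamma_j$. Since $S_{j,t}\succeq\frac{nt}2I$,
\[
M_{j,t}\preceq\frac2{nt}\Gamma_j^{-1}\preceq s\hat\Gamma_j^{-1} .
\]
This excludes $k\le p$. The conclusion of Lemma~\ref{lem:prop} therefore holds at every node, and $\pi_t\le\max_j\|\Gamma_j^{-1/2}\hat\Gamma_j^{1/2}\|\,\eta_t'\le2\eta_t$.
\end{proof}

\section{Proofs for the Finite-Sample Bounds}\label{sec:finite}

In the next two lemmas, the weights are arbitrary positive numbers. Define
\[
F(Q,a)=\sum_iw_i\sigma_i^2\,y_i(Q)^\top J_i(aa^\top)y_i(Q)=\sum_iw_i\sigma_i^2\|y_i(Q)\|^2+a^\top G(Q)a,\qquad F(Q)=\max_{a\in\cA}F(Q,a).
\]
Since $J_i$ is affine, $\sum_iw_i\sigma_i^2y_i(Q)^\top J_i(Q')y_i(Q)\le F(Q)$ for all $Q'\in\cQ$. Taking $Q'=Q$ gives $\Phi(Q)\le F(Q)$. Taking $Q'$ to be a minimizer and applying Cauchy--Schwarz to $\Phi(Q)=\sum_iw_i\sigma_i^2\theta_i^\top y_i(Q)$ gives
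\begin{equation}\label{eq:cs}
\Phi(Q)^2\le\Phi^*F(Q).
\end{equation}
We measure the quality of a step by $\rho_t=1-F(Q_t,a^{(t+1)})/F(Q_t)\in[0,1]$.

Let $\lambda_{i,t}(a)=n(\hat L_{i,t}a)^\top S_{i,t}^{-1}\hat L_{i,t}a$. The Sherman--Morrison formula yields
\begin{equation}\label{eq:q}
v_{i,t}-v_{i,t}(a)=\frac{\sigma_i^2(\hat y_{i,t}^\top\hat L_{i,t}a)^2}{nt^2(1+\lambda_{i,t}(a))},\qquad
q_t(a)=\sum_i\Big(w_{i,t}+\frac{v_{i,t}+v_{i,t}(a)}2\Big)\frac{\sigma_i^2(\hat y_{i,t}^\top\hat L_{i,t}a)^2}{1+\lambda_{i,t}(a)} .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\sqrt{\kappa/t}\le\gamma\le1/2$, and consider the following conditions, required for all $i$.
\begin{enumerate}
\item[(P1)] $(1-\gamma/\sqrt\kappa)J_i(Q_t)\preceq S_{i,t}/(nt)\preceq(1+\gamma/\sqrt\kappa)J_i(Q_t)$.
\item[(P2)] $|w_{i,t}-w_i|\le\gamma w_i$ and $v_{i,t}\le\gamma w_i$.
\item[(P3)] $\pi_t\le\gamma/\sqrt\kappa$.
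\end{enumerate}
Conditions (P1) and (P2) imply $|ntH_t/(2\Phi(Q_t))-1|\le C\gamma$. All three imply $(1-C\gamma)H_t\le h(a,\cD_t)\le H_t$ on $\cA$ and, for a CIV rule, $\rho_t\le C\gamma$.
\end{lemma}

\begin{proof}
By (P1), $|nt\,v_{i,t}-\phi_i(Q_t)|\le2\gamma\phi_i(Q_t)$. With (P2), this proves the first claim.

For $a\in\cA$, (P3) gives $\|(\hat L_{i,t}-L_i)a\|\le\gamma$. So $\lambda_{i,t}(a)\le8\kappa/t\le8\gamma^2$. The second claim follows from $v_{i,t}/(1+\lambda_{i,t}(a))\le v_{i,t}(a)\le v_{i,t}$.

Write $J_i=J_i(Q_t)$, $y_i=y_i(Q_t)$, $F=F(Q_t)$ and $r_i=\|J_i^{-1/2}\theta_i\|$. Then $\sum_iw_i\sigma_i^2r_i^2=\Phi(Q_t)\le F$. By (P1) and $J_i\succeq I$,
\begin{equation}\label{eq:yhat}
\|\hat y_{i,t}-y_i\|\le\|J_i^{1/2}(\hat y_{i,t}-y_i)\|\le2\gamma r_i/\sqrt\kappa,\qquad\|\hat y_{i,t}\|\le2r_i .
\end{equation}
Therefore $|\hat y_{i,t}^\top\hat L_{i,t}a-y_i^\top L_ia|\le4\gamma r_i$ on $\cA$. Define nonnegative functions $f$ and $\hat f$ by
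\[
f(a)^2=a^\top G(Q_t)a=\sum_iw_i\sigma_i^2(y_i^\top L_ia)^2,\qquad\hat f(a)^2=\sum_iw_i\sigma_i^2(\hat y_{i,t}^\top\hat L_{i,t}a)^2 .
\]
The triangle inequality gives $|\hat f-f|\le4\gamma\sqrt F$ on $\cA$. Since $f\le\sqrt F$, we get $|\hat f^2-f^2|\le C\gamma F$.

By (P2) and \eqref{eq:q}, both $q_t(a)$ and $(nt)^2a^\top\hat G_ta$ are within $C\gamma\hat f(a)^2$ of $\hat f(a)^2$. Hence both are within $C\gamma F$ of $f(a)^2$. A maximizer $\tilde a$ of $a^\top\hat G_ta$ thus satisfies $f(\tilde a)^2\ge\max_\cA f^2-C\gamma F$. A CIV rule has $q_t(a^{(t+1)})\ge q_t(\tilde a)$, so $a^{(t+1)}$ satisfies the same bound with a larger constant. This is the claim $\rho_t\le C\gamma$.
\end{proof}

The following recursion adapts the classical analysis of sequential design algorithms \cite{wynn,fedorov}. Tracking the reciprocal of the criterion with a Cauchy--Schwarz inequality is also the approach of \cite{mussmann}.

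\begin{lemma}\label{lem:rec}
Every sequence of interventions in $\cA$ satisfies
\[
\frac{\Phi^*}{\Phi(Q_T)}\ge1-\frac1T-\frac1T\sum_{t=1}^{T-1}\Big(\rho_t+\sqrt{2\kappa/t}\Big).
\]
\end{lemma}

\begin{proof}
If $R\succ0$ and $0\preceq K\preceq xR$, simultaneous diagonalization gives
\[
(R+K)^{-1}\preceq R^{-1}-(1+x)^{-1}R^{-1}KR^{-1} .
\]
Take $R=tJ_i(Q_t)$, $K=J_i(a^{(t+1)}a^{(t+1)\top})$ and $x=2\kappa/t$, so that $R+K=(t+1)J_i(Q_{t+1})$. For $\Psi_t=\Phi(Q_t)/t$, this and \eqref{eq:cs} give
\[
\Psi_t-\Psi_{t+1}\ge\frac{(1-\rho_t)F(Q_t)}{t^2(1+x)}\ge\frac{1-\rho_t}{1+x}\cdot\frac{\Psi_t^2}{\Phi^*}\ge0 .
\]
Consequently,
\[
\frac{\Phi^*}{\Psi_{t+1}}-\frac{\Phi^*}{\Psi_t}\ge\frac{\Phi^*(\Psi_t-\Psi_{t+1})}{\Psi_t^2}\ge\frac{1-\rho_t}{1+x}\ge1-\rho_t-\sqrt x .
\]
Sum over $t<T$ and divide by $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma_t=C_1\sqrt{\kappa D_t/t}$ in (a) and (b), and $\gamma_t=C_1\sqrt{\Lambda\kappa D_t/t}$ in (c), with $C_1$ a large absolute constant. We work on the event of Lemma~\ref{lem:conc} in (a) and (c), and on that of Lemma~\ref{lem:plug}(ii) in (b).

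Suppose that $\gamma_t\le1/2$. Lemma~\ref{lem:conc} gives (P1). Since $w_i\ge\sigma_i^2/n$, it also gives, with \eqref{eq:err},
\[
|b_{i,t}-a_i^*|\le\sigma_i\sqrt\kappa\,\eta_t\le C_0\sqrt{w_i\kappa D_t/t},\qquad v_{i,t}\le\frac{2\sigma_i^2\kappa}{nt}\le\frac{2\kappa w_i}t .
\]
As $w_{i,t}-w_i=b_{i,t}^2-a_i^{*2}$ and $|a_i^*|\le\sqrt{w_i}$, condition (P2) follows. Lemma~\ref{lem:step} and $\Phi(Q_t)\ge\Phi^*$ now prove (a) for these $t$. For the other $t$, (a) is trivial once the constant in $\varepsilon_t$ is large enough.

In (b) and (c), Lemma~\ref{lem:plug} gives (P3), so $\rho_t\le C\gamma_t$ when $\gamma_t\le1/2$. When $\gamma_t>1/2$, the same bound holds because $\rho_t\le1$. Since $D_t$ is increasing, $\sum_{t<T}\gamma_t\le2T\gamma_T$. Lemma~\ref{lem:rec} therefore yields
\[
\Phi^*/\Phi(Q_T)\ge1-C\gamma_T\qquad\text{for all }T .
\]
Combining this with the first two claims of Lemma~\ref{lem:step} at time $T$, and enlarging the constant in $\varepsilon_T$, proves (b) and (c).
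\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the nodes $1,\dots,d$ be the parents of node $k=d+1$, with weights $\beta$. Let $k$ be the only parent of node $j=d+2$, with weight $1$. Take $\Sigma=I$, $m_i=0$, $M_i=I$, and let $\mu^*$ equal $1$ at $k$ and $j$ and $0$ elsewhere. With $r^2=\kappa-1$, set
\[
\cA=\{a:\ \|a_{[d]}\|\le r,\ |a_k|\le1,\ a_j=0\}.
\]
For $\|\beta\|\le1$, the signal-to-noise ratio is $\kappa$, and $\Lambda,\tau\le2$. Only $\phi_j$ is nonzero, so
\begin{equation}\label{eq:ratio}
\frac{\Phi(Q_T)}{\Phi^*}=\frac{1+\|\beta\|^2+(1+r\|\beta\|)^2}{1+\|\beta\|^2+\frac1T\sum_{t\le T}(a_k^{(t)}+\beta^\top a^{(t)}_{[d]})^2}.
\end{equation}

Draw $\beta\sim\cN(0,(s^2/d)I)$ with $s^2=d/(1000T)$. Given $\cD_t$, it is Gaussian with some mean $\hat\beta_t$ and covariance
\[
K_t=\Big(\frac d{s^2}I+\sum x_{[d]}x_{[d]}^\top\Big)^{-1}\succeq\frac{s^2}dI-\frac{s^4}{d^2}\sum x_{[d]}x_{[d]}^\top .
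\]
Each sample has $\E\|x_{[d]}\|^2\le d+r^2\le2d$. For $t\le T$, this gives $\E\|\hat\beta_t\|^2=s^2-\E\,\tr K_t\le s^2/500$. Hence
\[
\E\big(\beta^\top a_{[d]}^{(t+1)}\big)^2\le r^2\big(\E\|\hat\beta_t\|^2+s^2/d\big)\le r^2s^2/250 .
\]
By Markov's inequality, $\frac1T\sum_{t\le T}(\beta^\top a^{(t)}_{[d]})^2\le r^2s^2/16$ with probability at least $0.93$. By Chebyshev's inequality, $s/2\le\|\beta\|\le2s$ with probability at least $0.99$. So there is a fixed $\beta$ in this range for which the first event has probability at least $0.9$.

On that event, the average in \eqref{eq:ratio} is at most $(1+rs/4)^2$, by the triangle inequality. Since $rs\le1$ and $2s\le1$, the ratio is at least $1+rs/8\ge1+\frac1{400}\sqrt{\kappa d/T}$.
\end{proof}

\section{Consistency Proofs}\label{sec:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Let $Q^*$ be a minimizer and put $y_i^*=y_i(Q^*)$. First-order optimality gives $\sum_iw_i\sigma_i^2y_i^{*\top}J_i(Q)y_i^*\le\Phi^*$ for all $Q\in\cQ$. Using $J_i\succeq I$ and expanding the square,
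\begin{equation}\label{eq:growth}
\sum_iw_i\sigma_i^2\|y_i(Q)-y_i^*\|^2\le\sum_iw_i\sigma_i^2\|J_i(Q)^{1/2}(y_i(Q)-y_i^*)\|^2\le\Phi(Q)-\Phi^* .
\end{equation}
So the $y_i^*$, and with them $\phi_i^*$ and $G^*$, do not depend on the minimizer.

Fix $\delta$ and a compact neighborhood of $B$. On it, $\kappa$, $\tau$, $\Lambda$ and $\|\Gamma_i^{-1}\|$ are bounded, and the $w_i(\cdot)$ are bounded below. By Lemmas~\ref{lem:conc} and~\ref{lem:plug}(i) and the continuity of the $w_i(\cdot)$, there are a deterministic sequence $\gamma_t\to0$ and a time $t_0$ with the following property. For any true weights in the neighborhood and any policy, with probability at least $1-\delta$, (P1)--(P3) hold with $\gamma=\gamma_t$ for all $t\ge t_0$. For a CIV rule, Lemmas~\ref{lem:step} and~\ref{lem:rec} then give $\rho_t\to0$ and $\Phi(Q_t)/\Phi^*\to1$ on this event, at a deterministic rate.

\smallskip\noindent(a) Since $\delta$ is arbitrary, these limits hold almost surely, and Lemma~\ref{lem:conc} gives $b_t\to a^*$. By \eqref{eq:growth} and \eqref{eq:yhat}, both $y_i(Q_t)$ and $\hat y_{i,t}$ tend to $y_i^*$. In particular, $nt\,v_{i,t}\to\phi_i^*$. We also have $\hat L_{i,t}\to L_i$, $S_{i,t}^{-1}\to0$ and $w_{i,t}\to w_i$. The rational function $q_t$ in \eqref{eq:q} has denominators at least $1$ and convergent coefficients, so it converges to $a^\top G^*a$ with all derivatives on bounded sets. The claim on limit points follows from $\rho_t\to0$ and $G(Q_t)\to G^*$.

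\smallskip\noindent(b) Quantities without a star are now evaluated at $B^{(T)}$, as is $a^*$. The functions $J_i$, $y_i$ and $\Phi$ converge uniformly on $\cQ$ to their versions at $B$. The uniform statement above, with \eqref{eq:growth} at $B$, shows that $y_i(Q_T)$ and $\hat y_{i,T}$ tend to $y_i^*$ in probability. By \eqref{eq:err},
\[
\sqrt{nT}\,(b_{i,T}-a_i^*)=-\sigma_i\hat y_{i,T}^\top Z_{i,T},\qquad Z_{i,T}=(nT)^{-1/2}\Big(S_{i,0}\omega_{i,0}+\sum_{k\le nT}z_{i,k}\xi_{i,k}\Big).
\]
The vectors $z_{i,k}\xi_{i,k}$ are martingale differences in $k$ with uniformly bounded moments of every order. By Burkholder's inequality, $Z_{i,T}$ has bounded eighth moments. We may therefore replace $\hat y_{i,T}$ by $y_i^*$, and drop the prior term, when computing the limit law.

For $i<j$, the variable $\xi_{j,k}$ is independent of the past and of $(z_{i,k},\xi_{i,k},z_{j,k})$. So the summed conditional covariance of the resulting martingale is diagonal, with entries $\sigma_i^2y_i^{*\top}J_i(Q_T)y_i^*$. These tend to $\phi_i^*$ in probability, because $J_i(Q_T)y_i(Q_T)=\theta_i$. The summed fourth moments are $O(1/T)$. Under these two conditions, the martingale central limit theorem \cite[Corollary~3.1]{hall} gives the stated normal limit.

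Finally, Lemma~\ref{lem:conc} with $\delta=T^{-8}$ shows that, for large $T$, $\|nTS_{i,T}^{-1}\|\le2$ outside an event of probability $T^{-8}$. This norm is always at most $nT\|S_{i,0}^{-1}\|$. Hence $\hat y_{i,T}$ has bounded eighth moments, and the rescaled error has bounded fourth moments. Its second moments therefore converge.

\smallskip\noindent(c) Stack the edge weights in a vector $\beta$, so that $a^*=\mu^*-K\beta$, where row $i$ of $K$ contains $\mu^{*\top}_{\pa(i)}$ in block $i$. Give $\beta$ a smooth density supported in the ball of radius $r$ around $B$, with finite Fisher information $I_0$. The van Trees inequality \cite{gill} states that
\[
\E\big[(\hat a_T-a^*)(\hat a_T-a^*)^\top\big]\succeq K(\E I_T+I_0)^{-1}K^\top,
\]
where $I_T$ is the Fisher information of the data and the expectations include $\beta$. The score for block $i$ is $\sigma_i^{-2}\sum x_{\pa(i)}\epsilon_i$. As in (b), $I_T$ is block diagonal. At $B'$, its blocks are $nT\sigma_i^{-2}A_i'(\Sigma+\E_{B'}Q_T)A_i'^\top$.

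Fix $\zeta\in(0,1)$. For small $r$, throughout the ball we have $W(B')\succeq(1-\zeta)W(B)$ and
\[
A_i'(\Sigma+Q)A_i'^\top\preceq(1+\zeta)A_i(\Sigma+Q)A_i^\top\qquad\text{for all }Q\in\cQ .
\]
For large $T$, $I_0$ is dominated by the block diagonal matrix with blocks $\zeta nT\sigma_i^{-2}\Gamma_i$. With $\bar Q=\E Q_T\in\cQ$, the van Trees bound is then at least $\diag(\phi_i(\bar Q))/((1+2\zeta)nT)$. Taking the trace against $W(B)$, the rescaled average risk is at least $\frac{1-\zeta}{1+2\zeta}\Phi^*$. This proves the lower bound.

For the upper bound, choose weights that nearly attain the supremum for each $T$, and apply (b) along convergent subsequences. The $\limsup$ is at most the maximum of $\Phi^*$ over the ball. This tends to $\Phi^*(B)$ as $r\to0$, by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
On $\mathcal E$ we have $Q_t\to Q^\circ=a^*a^{*\top}$. Almost surely, (P1)--(P3) eventually hold with $\gamma_t\to0$ under any policy. So on $\mathcal E$, by \eqref{eq:q} and \eqref{eq:yhat}, $q_t(a)$ and its gradient converge uniformly on the sphere to $a^\top G(Q^\circ)a$ and its gradient. If the selected points are stationary, it follows that $a^*$ is an eigenvector of $G(Q^\circ)$. For a CIV rule, the same conclusion follows from Theorem~\ref{thm:asym}(a).

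Put $k_i=\|L_ia^*\|^2$. Then $y_i(Q^\circ)=\theta_i/(1+k_i)$, and
\[
u:=G(Q^\circ)a^*=\sum_i\chi_i\,A_i^\top\Gamma_i^{-1}A_ia^*,\qquad\chi_i=\frac{w_i\sigma_i^2k_i}{(1+k_i)^2}.
\]
Also $a^{*\top}u=\sum_i\chi_ik_i>0$. Thus $\mathcal E$ has probability zero unless $u$ is a positive multiple of $a^*$.

\smallskip\noindent(a) The column of $A_i$ indexed by a childless node is zero. So $u$ is supported on $\cI$, and it cannot be a positive multiple of $a^*$.

\smallskip\noindent(b) Here $|\cI|\ge2$, so the pairs $(B,a^*)$ form a connected analytic manifold. The functions $u_ja_l^*-u_la_j^*$, for $j,l\in\cI$, are real analytic on it. Their common zero set is null unless all of them vanish identically. Suppose that they do. At $B=0$, we have $u_j=a_j^*f_j$ with
\[
f_j=\sigma_j^{-2}\sum_{i\in\ch(j)}\chi_i,
\]
where $\ch(j)$ is the set of children of $j$. Then $f_j=f_l$ whenever $a_j^*a_l^*\ne0$, and so everywhere by continuity. Let $a^*$ be the $j$-th coordinate vector. Now $\chi_i>0$ exactly for $i\in\ch(j)$, and $f_j=f_l$ reads
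\[
\sigma_j^{-2}\sum_{i\in\ch(j)}\chi_i=\sigma_l^{-2}\sum_{i\in\ch(j)\cap\ch(l)}\chi_i .
\]
This forces $\sigma_l\le\sigma_j$, with equality only if $\ch(j)\subseteq\ch(l)$. Exchanging $j$ and $l$ shows that the model is exceptional, a contradiction.

\smallskip\noindent(c) No node of $\cI$ has a parent, since it would otherwise be its own child. Every node with parents has parent set $\cI$. Let $\sigma^2$ be the common noise variance on $\cI$. For a constant $c>0$, Cauchy--Schwarz gives
\[
\Phi(Q)=c\,a_\cI^{*\top}(\sigma^2I+Q_{\cI\cI})^{-1}a_\cI^*\ge\frac c{\sigma^2+a^{*\top}Qa^*}\ge\frac c{\sigma^2+1},
\]
with equality at $Q^\circ$. Hence $G^*=G(Q^\circ)$, which is a positive multiple of $a^*a^{*\top}$. By Theorem~\ref{thm:asym}(a), the only possible limit points of $a^{(t)}$ are $\pm a^*$.
\end{proof}

\section{Related Works}\label{sec:related}

\noindent\textbf{Myopic Experimental Design.}
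Adding the locally most informative point to a design goes back to Wynn and Fedorov \cite{wynn,fedorov}. Asymptotic optimality for determinant criteria with estimated parameters is proved in \cite{kujala,freise}. For Bayesian linear regression with known candidate covariates, Mussmann \cite{mussmann} bounds the risk of the greedy design, at every budget, by the optimal risk times the maximum initial leverage plus $1.582$. Theorem~\ref{thm:main} gives a ratio that tends to one, for covariates that are random and depend on the unknown parameters.

\smallskip
\noindent\textbf{Exploration of Unknown Systems.}
Wagenmaker, Simchowitz and Jamieson \cite{wagenmaker} characterize task-specific exploration of linear dynamical systems by a design problem analogous to $\Phi^*$, and match it up to constant factors. Conditional gradient methods have also been analyzed for A-optimal design with unknown variances \cite{fontaine} and for design in Markov chains \cite{mutny}. Our benchmark and our view of CIV as a conditional gradient method follow this line of work. What we add is the exact constant for CIV itself, with a number of rounds that is logarithmic in the number of variables.

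\smallskip
\noindent\textbf{Intervention Design and Causal Bandits.}
Mean matching by shift interventions was introduced in \cite{zhang2021}, where the graph is unknown and the number of interventions is the cost. The model, the posterior update and the acquisition function studied here are due to \cite{zhang2023}. Linear causal bandits \cite{varici,yan} minimize cumulative regret, and their bounds grow exponentially with the length of the longest causal path. The bounds of \cite{bhatt} for learning the full distribution on a known DAG are linear in $p$. These objectives differ from ours. Theorem~\ref{thm:main}(b) shows that choosing near-optimal experiments requires much less than an accurate model of the whole system.

\end{document}
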